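# Attracting Orbits of the Cyclic Barzilai-Borwein Method with Cycle Length Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic Barzilai-Borwein method with cycle length two (CBB2) has orbits of period eight, and in experiments it is much slower than with other cycle lengths. We show that, for quadratics, its secant residuals obey a lagged form of the conjugate gradient method restarted every two steps. Its nondegenerate orbits of period eight correspond exactly to Forsythe's zigzags for that method. An orbit with three active eigenvalues is attracting if the other eigenvalues are damped and $|16\chi(\chi-1)|<1$, where $\chi$ is a cross-ratio of its stepsizes. It is unstable if $|16\chi(\chi-1)|>1$. Consequently, near any minimizer where the Hessian is Lipschitz continuous, positive definite, and has at least three distinct eigenvalues, CBB2 converges exactly linearly for an open set of starting points and initial stepsizes. For quadratics we also find a trapping region whose size depends on neither the dimension nor the condition number. For the one-dimensional Poisson matrix with a Gaussian right-hand side, zero starting point, and initial stepsize in a fixed interval, CBB2 is trapped with probability tending to one.

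**Key words:** gradient method, cyclic Barzilai-Borwein method, restarted conjugate gradient method, periodic orbit, linear convergence.

**AMS(MOS) subject classifications.** 90C30, 65F10, 37N40.

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

and gradient iterations

$$x_{j+1}=x_j-\alpha_jg_j,\qquad g_j=\nabla f(x_j),\quad j\ge0. \tag{1.2}$$

Let $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. Barzilai and Borwein [2] choose $1/\alpha_{j+1}$ as the least squares solution $\theta$ of the secant equation $\theta s_j=y_j$. The cyclic method of Dai, Hager, Schittkowski, and Zhang [6], which belongs to the class introduced in [9], keeps each such stepsize for $m$ iterations. For $m=2$ this gives the method CBB2:

$$\alpha_{2k}=\alpha_{2k+1}=\frac1{\theta_k},\qquad \theta_{k+1}=\frac{s_{2k+1}^{\mathsf T}y_{2k+1}}{s_{2k+1}^{\mathsf T}s_{2k+1}},\qquad k\ge 0. \tag{1.3}$$

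As in the analysis of [6], the first value $\theta_0>0$ is a free parameter.

The length $m=2$ behaves differently from all the others tested in [6]. It is the slowest of $m=1,\dots,7$ in every row of Table 3 there, and it exceeds the iteration limit whenever the condition number is at least $10^4$. In three dimensions, [6] constructs a continuum of orbits of period eight from an overdetermined linear system whose rank happens to drop. Six computed runs settle on such orbits, but their stability is not analyzed. We ask what these orbits are, which of them attract, and whether their attraction survives as the dimension grows.

The answer involves a different algorithm. Akaike [1] showed that steepest descent ends in a zigzag between two directions. Forsythe [8] studied the analogous zigzags of the conjugate gradient method restarted every $s$ steps, which we denote by CG($s$). His conjecture that the iterates always approach a zigzag has recently been settled by Colbrook, Stepaniants, and Townsend [3, 4]; see [3, 7] for earlier work, including that of Zhuk. We show that the residual left in the secant equation by CBB2 follows a lagged version of CG(2). We borrow from this literature the monotonicity of the ratios of successive residual norms, and the idea of using it to control the restart polynomials. For CBB2 the monotonicity is inexact, and the main task is to control its defect.

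Dai and Fletcher [5] predicted transitions between superlinear and linear convergence for methods of this type. Gu [10] proved that cyclic steepest descent converges doubly exponentially from almost every point when the number of distinct eigenvalues is less than $2m$. This includes $m=2$ with three eigenvalues, so our results show that delaying the stepsize by one iteration destroys this property. For the original Barzilai-Borwein method, Yang and Yuan [12] determined the worst-case rate. The closest result to ours is that of Li, Jiang, and Hong [11]. They certify by computer an attracting seven-cycle of the original method, and deduce linear convergence on an open set of quadratics for each $n\ge4$, with an exact first step. Their spectra lie near specially constructed ones, and their neighborhoods are not claimed to be uniform in $n$. For CBB2 with a free first step, we obtain attracting orbits for every positive definite Hessian with at least three distinct eigenvalues, an explicit multiplier, and, for quadratics, a trapping region that is uniform in $n$.

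In Section 2 we derive the recurrence for the secant residuals and identify the periodic orbits. In Section 3 we prove the stability criterion, allowing nonquadratic $f$. In Section 4 we construct the trapping region and apply it to the Poisson matrix.

## 2 Secant residuals and restarted conjugate gradients

In this section $f(x)=\frac12x^{\mathsf T}Ax-b^{\mathsf T}x$, with $A$ symmetric and positive definite. We write

$$R(z)=\frac{\langle z,Az\rangle}{\|z\|^2},\qquad B_k=A-\theta_kI,\qquad Q_k(\lambda)=(\lambda-\theta_k)(\lambda-\theta_{k+2}).$$

### 2.1. The recurrence

Set $z_k=g_{2k+1}$, so that $\theta_{k+1}=R(z_k)$. Define

$$h_k=B_{k+1}z_k=-\theta_k\,(y_{2k+1}-\theta_{k+1}s_{2k+1}). \tag{2.4}$$

Up to scaling, $h_k$ is the residual of the secant equation. Two gradient steps give

$$z_{k+1}=\frac{B_kh_k}{\theta_k\theta_{k+1}},\qquad h_{k+1}=\frac{Q_k(A)h_k}{\theta_k\theta_{k+1}}. \tag{2.5}$$

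For a general cycle length $m\ge2$, the same calculation produces the polynomial $(\lambda-\theta_{k+1})^{m-2}Q_k(\lambda)$. The extra factor is absent only when $m=2$.

The unit vectors $v_k=h_k/\|h_k\|$ satisfy

$$\theta_{k+2}=R(B_kv_k),\qquad r_k=\|Q_k(A)v_k\|,\qquad v_{k+1}=Q_k(A)v_k/r_k. \tag{2.6}$$

We regard (2.6) as a map $\Phi$ acting on *states* $(v_k,\theta_k,\theta_{k+1})$. It makes sense for any bounded self-adjoint operator $A$ on a real Hilbert space and any initial state, as long as $B_kv_k\ne0$ and $r_k>0$. Put

$$e_k=\langle v_k,v_{k+1}\rangle,\qquad d_k=v_{k+2}-v_k.$$

The choice of $\theta_{k+2}$ says that $\langle B_kv_k,v_{k+1}\rangle=0$. Hence

$$\langle\varphi(A)v_k,v_{k+1}\rangle=e_k\,\varphi(\theta_k)\qquad\text{for every affine }\varphi. \tag{2.7}$$

**Lemma 1.** *The following identities hold for* (2.6) *whenever their terms are defined. For every monic quadratic polynomial $T$,*

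$$\langle T(A)v_k,v_{k+1}\rangle=r_k+e_kT(\theta_k). \tag{2.8}$$

*Moreover,*

$$r_{k+1}\left(1-\tfrac12\|d_k\|^2\right)=r_k+e_kQ_{k+1}(\theta_k), \tag{2.9}$$

$$\begin{aligned}(\theta_{k+4}-\theta_k)\|B_{k+2}v_{k+2}\|^2={}&2r_ke_{k+1}(\theta_{k+1}-\theta_{k+2})-r_ke_k(\theta_k-\theta_{k+2})\\&+\langle B_{k+2}d_k,Q_k(A)d_k\rangle,\end{aligned} \tag{2.10}$$

$$\begin{aligned}r_{k+2}e_{k+2}(\theta_{k+2}-\theta_k)={}&2r_ke_{k+1}(\theta_{k+1}-\theta_{k+4})-r_ke_k(\theta_k-\theta_{k+4})\\&+\langle B_{k+4}d_k,Q_k(A)d_k\rangle.\end{aligned} \tag{2.11}$$

**Proof.** Apply (2.7) with $\varphi=T-Q_k$ to get (2.8). The choice $T=Q_{k+1}$ gives (2.9), since $\langle v_k,v_{k+2}\rangle=1-\frac12\|d_k\|^2$.

Now let $\varphi$ be affine. By (2.7) and the relation $Q_k(A)=Q_{k+2}(A)+(\theta_{k+4}-\theta_k)B_{k+2}$,

$$\begin{aligned}
\langle\varphi(A)v_k,Q_k(A)v_k\rangle&=r_ke_k\varphi(\theta_k),\\
\langle\varphi(A)v_{k+2},Q_k(A)v_k\rangle&=r_ke_{k+1}\varphi(\theta_{k+1}),\\
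\langle\varphi(A)v_{k+2},Q_k(A)v_{k+2}\rangle&=r_{k+2}e_{k+2}\varphi(\theta_{k+2})+(\theta_{k+4}-\theta_k)\langle\varphi(A)v_{k+2},B_{k+2}v_{k+2}\rangle.
\end{aligned}$$

The first line minus twice the second plus the third equals $\langle\varphi(A)d_k,Q_k(A)d_k\rangle$. Taking $\varphi(\lambda)=\lambda-\theta_{k+2}$ gives (2.10). Taking $\varphi(\lambda)=\lambda-\theta_{k+4}$, and using $\langle B_{k+4}v_{k+2},B_{k+2}v_{k+2}\rangle=r_{k+2}e_{k+2}$, gives (2.11). □

### 2.2. Identification of the periodic orbits

An eigenvalue of $A$ is *active* in $v$ if $v$ has a nonzero component in its eigenspace. If at least three distinct eigenvalues are active, there is a unique monic quadratic $\pi_v$ such that $\pi_v(A)v$ is orthogonal to $v$ and $Av$. As an orthogonal polynomial, $\pi_v$ has two distinct zeros, which lie strictly between the extreme active eigenvalues. Two conjugate gradient steps take the gradient $v$ to $\pi_v(A)v/\pi_v(0)$. Thus CG(2) acts on directions by

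$$\Psi(v)=\pi_v(A)v/\|\pi_v(A)v\|.$$

By (2.7), $e_k=0$ if and only if $Q_k=\pi_{v_k}$. In other words, CBB2 imposes one of the two orthogonality conditions of CG(2), and $e_k$ is the error in the other.

A *zigzag* is a pair of unit vectors with $\Psi(v)=v'$ and $\Psi(v')=v$. For a zigzag, the quartic $P=\pi_v\pi_{v'}$ has a common value $\tau>0$ at the active eigenvalues. There are therefore three or four of them. The following fact is classical; see [8].

**Lemma 2.** *If exactly three eigenvalues are active in the unit vector $v$, then $(v,\Psi(v))$ is a zigzag.*

**Proof.** Work in the three-dimensional space spanned by the eigencomponents of $v$, and let $v'=\Psi(v)$. We have $\langle\varphi(A)v,v'\rangle=0$ for affine $\varphi$. If one component of $v'$ vanished, choosing $\varphi$ to vanish at a second eigenvalue would make the third component vanish, and hence all of them. So three eigenvalues are active in $v'$.

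Both $v$ and $\Psi(v')$ are orthogonal to $v'$ and $Av'$, and so $\Psi(v')=\pm v$. The sign is positive because $\langle\pi_{v'}(A)v',v\rangle=\langle v',\pi_v(A)v\rangle>0$. □

Call a run of CBB2 a *periodic orbit* if $\theta_{k+4}=\theta_k$ and $g_{j+8}=qg_j\neq0$ for all $k$ and $j$, with a scalar $q$. Call it *nondegenerate* if $\theta_{k+2}\ne\theta_k$ for all $k$. The orbits constructed in [6, Theorem 2] are nondegenerate, since their $\theta_k$ and $\theta_{k+2}$ lie on opposite sides of the middle eigenvalue.

**Theorem 1.** *On a nondegenerate periodic orbit, $(v_0,v_1)$ is a zigzag of CG(2), and $v_{k+2}=v_k$ and $Q_k=\pi_{v_k}$ for all $k$.*

*Conversely, let $(v,v')$ be a zigzag. Label the zeros of $\pi_v$ as $\theta_0,\theta_2$ and those of $\pi_{v'}$ as $\theta_1,\theta_3$, each pair in either order. Then CBB2 started from $\theta_0$ and $g_0=-(B_0B_1)^{-1}v$ is a nondegenerate periodic orbit with these values of $\theta_k$, with $(v_0,v_1)=(v,v')$, and with*

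$$q=(\tau/P(0))^2<1. \tag{2.12}$$

*The inverse is taken on the active eigenspaces.*

**Proof.** On a periodic orbit, let $P(\lambda)=\prod_{i=0}^3(\lambda-\theta_i)$, so that $Q_kQ_{k+1}=P$ for all $k$. By (2.5), $h_k\neq0$, and $h_{k+4}=qh_k$ is a positive multiple of $P(A)^2h_k$. Thus $v_k$ is an eigenvector of $P(A)^2$ with a positive eigenvalue, and $v_{k+4}=v_k$.

The vectors $v_{k+2}$ and $v_{k+3}$ are positive multiples of $P(A)v_k$ and $P(A)v_{k+1}$. Hence the equation $\langle B_{k+2}v_{k+2},v_{k+3}\rangle=0$ implies

$$0=\langle B_{k+2}v_k,v_{k+1}\rangle=e_k(\theta_k-\theta_{k+2}).$$

By nondegeneracy, $e_k=0$, and so $Q_k=\pi_{v_k}$. Now (2.9) gives $r_{k+1}\ge r_k$, with equality only if $d_k=0$. Since $r_k$ is periodic, every $d_k$ vanishes.

For the converse, the inverse exists because $P=\tau\ne0$ at the active eigenvalues. The defining orthogonality of $\pi_v$ and $\pi_{v'}$ gives

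$$R(B_0v)=\theta_2,\quad R(B_1v')=\theta_3,\quad R(B_2v)=\theta_0,\quad R(B_3v')=\theta_1.$$

The vector $g_1=B_1^{-1}v/\theta_0$ is a multiple of $B_3v'$. Therefore $R(g_1)=\theta_1$ and $v_0=v$, and (2.6) generates the asserted orbit. Eight steps multiply the gradient by $P(A)^2/P(0)^2$. All zeros of $P$ exceed the smallest active eigenvalue, which is positive, so $P(0)>\tau$. □

This accounts for the continuum found in [6]. By Lemma 2, every direction with three active eigenvalues belongs to a zigzag.

## 3 Local stability of the periodic orbits

In this section we fix a nondegenerate periodic orbit with exactly three active eigenvalues. Its gradients and reciprocal stepsizes are denoted by $\bar g_j$ and $\bar\theta_k$, and its initial state by $\bar p$. The quantities $P$, $\tau$, and $q$ refer to this orbit. Define

$$\chi=\frac{(\bar\theta_1-\bar\theta_0)(\bar\theta_3-\bar\theta_2)}{(\bar\theta_2-\bar\theta_0)(\bar\theta_3-\bar\theta_1)},\qquad \Gamma=16\chi(\chi-1). \tag{3.13}$$

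### 3.1. The multiplier

The map $F=\Phi^4$ is smooth near its fixed point $\bar p$. Let $V$ be the sum of the three active eigenspaces. For a state $p=(v_0,\theta_0,\theta_1)$, let $w$ be the projection of $v_0$ onto $V^\perp$, and put $N(p)=(e_0,e_1,w)$.

**Lemma 3.** *Near $\bar p$, the map $N$ is a submersion, and its zeros are initial states of nondegenerate periodic orbits with the same active eigenvalues. Moreover,*

$$F(p)-p=O(\|N(p)\|),\qquad N(F(p))=LN(p)+O(\|p-\bar p\|\,\|N(p)\|), \tag{3.14}$$

*where $L$ is a linear map whose eigenvalues are $0$, $\Gamma$, and $P(\lambda)^2/\tau^2$ for the inactive eigenvalues $\lambda$.*

**Proof.** Differentiate $\langle v_0,B_0^2B_2v_0\rangle=0$ with respect to $\theta_0$. This gives $\|B_0v_0\|^2\,\partial\theta_2/\partial\theta_0=-2r_0e_0$, which vanishes at $\bar p$. Since $r_0e_0=\langle v_0,B_0B_2v_0\rangle$, it follows that at $\bar p$

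$$r_0\,\frac{\partial e_0}{\partial\theta_0}=-\langle v_0,B_2v_0\rangle.$$

The right side is nonzero. Otherwise $\|B_2v_0\|^2=\langle B_2v_0,B_0v_0\rangle=0$, which is impossible with three active eigenvalues. The vector $v_1$ does not depend on $\theta_1$, and the same calculation shows that $\partial e_1/\partial\theta_1\ne0$. Also, $w$ is independent of $\theta_0$ and $\theta_1$, and $e_0$ is independent of $\theta_1$. The derivative of $N$ in the directions $V^\perp,\theta_0,\theta_1$ is therefore block triangular and invertible.

If $N(p)=0$ and $p$ is near $\bar p$, then $v_0$ has the same three active eigenvalues, $Q_0=\pi_{v_0}$, and $Q_1=\pi_{v_1}$. By Lemma 2 and Theorem 1, $p$ starts a nondegenerate periodic orbit. Thus the smooth functions $F(p)-p$, $e_k$, $d_k$, and $\theta_{k+4}-\theta_k$, for $0\le k\le5$, vanish on the zero set of the submersion $N$. They are all $O(\|N(p)\|)$.

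At $\bar p$ we have $r_k=\sqrt\tau$ for all $k$, by (2.9). Hence (2.11) yields, for $0\le k\le3$,

$$e_{k+2}=\gamma_ke_{k+1}+O(\|p-\bar p\|\,\|N(p)\|),\qquad \gamma_k=2\,\frac{\bar\theta_{k+1}-\bar\theta_k}{\bar\theta_{k+2}-\bar\theta_k}.$$

Since

$$1-\chi=\frac{(\bar\theta_2-\bar\theta_1)(\bar\theta_3-\bar\theta_0)}{(\bar\theta_2-\bar\theta_0)(\bar\theta_3-\bar\theta_1)},$$

we have $\gamma_0\gamma_1\gamma_2\gamma_3=\Gamma$. Finally, the projection of $v_4$ onto $V^\perp$ is $(Q_0Q_1Q_2Q_3)(A)w/(r_0r_1r_2r_3)$. So (3.14) holds with

$$L(e_0,e_1,w)=\left(\gamma_0\gamma_1\gamma_2e_1,\ \Gamma e_1,\ \tau^{-2}P(A)^2w\right).\qquad □$$

**Theorem 2.** *Let $f$ have a Lipschitz continuous Hessian near a local minimizer $x^*$, and let $A=\nabla^2f(x^*)$ be positive definite. Consider a nondegenerate periodic orbit for $A$ with exactly three active eigenvalues.*

(i) *Suppose that $|\Gamma|<1$ and that $|P(\lambda)|<\tau$ at every inactive eigenvalue. For each $\varepsilon>0$ there is a $\delta>0$ with the following property. If*

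$$0<\|x_0-x^*\|<\delta,\qquad|\theta_0-\bar\theta_0|<\delta,\qquad\left\|\frac{A(x_0-x^*)}{\|A(x_0-x^*)\|}-\frac{\bar g_0}{\|\bar g_0\|}\right\|<\delta,$$

*then CBB2 applied to $f$ converges to $x^*$. For $i=0,\dots,3$, the limits of $\theta_{4l+i}$ as $l\to\infty$ exist, lie within $\varepsilon$ of $\bar\theta_i$, and belong to a nondegenerate periodic orbit. Furthermore,*

$$\lim_{j\to\infty}\frac{\|x_{j+8}-x^*\|}{\|x_j-x^*\|}=q_\infty\in(0,1),\qquad|q_\infty-q|<\varepsilon.$$

(ii) *If $|\Gamma|>1$ and $f$ is quadratic, the orbit is unstable. That is, there are runs of CBB2 with initial states arbitrarily close to $\bar p$ whose states $(v_{4l},\theta_{4l},\theta_{4l+1})$ leave a fixed neighborhood of $\bar p$.*

**Proof.** (i) Take $x^*=0$, and define

$$z_k=Ax_{2k+1},\qquad h_k=B_{k+1}z_k,\qquad p_k=(h_k/\|h_k\|,\theta_k,\theta_{k+1}).$$

Near $0$ we have $\nabla f(x)=Ax+O(\|x\|^2)$ and $y_j=As_j+O((\|x_j\|+\|x_{j+1}\|)\|s_j\|)$. Therefore, for $\theta_k$ in a fixed compact subset of $(0,\infty)$ and small $z_k\ne0$,

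$$\theta_{k+1}=R(z_k)+O(\|z_k\|),\qquad z_{k+1}=\frac{B_kh_k}{\theta_k\theta_{k+1}}+O(\|z_k\|^2). \tag{3.15}$$

Fix a number $K$ larger than all values of $\|z_k\|/\|h_k\|$ on the periodic orbit. Suppose that $p_k$ is near a state of that orbit, that $h_k$ is small, and that $\|z_k\|\le K\|h_k\|$. With $v_k=h_k/\|h_k\|$, and $r_k$ computed from $p_k$ by (2.6), the relations (3.15) give

$$p_{k+1}=\Phi(p_k)+O(\|h_k\|),\qquad \frac{\|h_{k+1}\|}{\|h_k\|}=\frac{r_k}{\theta_k\theta_{k+1}}+O(\|h_k\|),\qquad \frac{z_{k+1}}{\|h_{k+1}\|}=\frac{B_kv_k}{r_k}+O(\|h_k\|). \tag{3.16}$$

The last vector is close to its value on the periodic orbit, so again $\|z_{k+1}\|\le K\|h_{k+1}\|$.

The spectral radius of $L$ is less than one, so we may choose a norm in which $\|L\|<1$. Let $n_l=\|N(p_{4l})\|$ in this norm, and let $t_l=\|h_{4l}\|$. Apply (3.16) four times, and use (3.14) and $q<1$. We obtain a neighborhood $U$ of $\bar p$ and constants $\rho<1$ and $C$ such that

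$$t_{l+1}\le\rho t_l,\qquad n_{l+1}\le\rho n_l+Ct_l,\qquad\|p_{4l+4}-p_{4l}\|\le C(n_l+t_l),$$

provided that $p_{4l}\in U$, $t_l$ is small, and $\|z_{4l}\|\le Kt_l$. The last two conditions pass from $l$ to $l+1$. Summing the inequalities shows that, up to a possible first exit from $U$, the total distance traveled by $p_{4l}$ is at most $C'(n_0+t_0)$ for a constant $C'$.

As $\delta\to0$, we have $p_0\to\bar p$ and $t_0\to0$, and $\|z_0\|/t_0$ tends to its value on the periodic orbit. Thus for small $\delta$ no exit occurs. The states $p_{4l}$ converge to a zero of $N$, which is as close to $\bar p$ as we wish, and $x_j\to0$. By Lemma 3 the limit starts a nondegenerate periodic orbit. Let $q_\infty$ be its factor (2.12).

By (3.16), $\|h_{k+4}\|/\|h_k\|\to q_\infty$. Along each residue class of $k$ modulo four, $x_{2k+1}/\|h_k\|$ and $x_{2k+2}/\|h_k\|$ converge to the corresponding nonzero vectors of the limiting orbit. This proves the last assertion of (i).

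(ii) Restrict $A$ to $V$. By (3.14), $DN(\bar p)DF(\bar p)=L\,DN(\bar p)$. Since $DN(\bar p)$ is onto, $\Gamma$ is an eigenvalue of $DF(\bar p)$. A fixed point of a smooth map is unstable if the derivative there has an eigenvalue outside the unit circle.

It remains to check that the escaping states are produced by CBB2. For $p$ near $\bar p$, the state $F(p)=(v_4,\theta_4,\theta_5)$ is the initial state of the run started with stepsize $1/\theta_4$ and gradient $-B_4^{-1}B_3v_3$. Since $F(p)\to\bar p$ as $p\to\bar p$, the claim follows. □

Table 1 evaluates $\Gamma$ from the stepsizes printed in [6, Table 2]. All six orbits that were reached numerically satisfy $|\Gamma|<1$.

| $\bar\theta_0$ | $\bar\theta_1$ | $\bar\theta_2$ | $\bar\theta_3$ | $\Gamma$ |
|---|---|---|---|---|
| 4.9103 | 1.0000 | 8.0000 | 5.0008 | −0.78 |
| 3.2088 | 1.3409 | 6.9100 | 7.2058 | 0.42 |
| 1.1099 | 1.2764 | 5.0197 | 7.9938 | −0.30 |
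| 1.5797 | 2.0807 | 5.7248 | 7.7683 | −0.66 |
| 4.9846 | 1.0026 | 7.9086 | 7.7458 | −0.51 |
| 1.0015 | 4.9912 | 7.8776 | 7.8866 | −0.03 |

Table 1: Multipliers of the orbits observed in [6] for $A=\operatorname{diag}(1,5,8)$

### 3.2. Attracting orbits for every Hessian

Let $\lambda_1$ and $\lambda_n$ be the extreme eigenvalues of $A$, and put $c=(\lambda_1+\lambda_n)/2$ and $\sigma=(\lambda_n-\lambda_1)/2$. Let $\mu$ be an interior eigenvalue closest to $c$, and put $\beta=|\mu-c|$. Define

$$T(\lambda)=(\lambda-c)^2-\frac{\sigma^2+\beta^2}2,\qquad t=\frac{\sigma^2-\beta^2}2. \tag{3.17}$$

The polynomial $T$ takes the values $t,-t,t$ at $\lambda_1,\mu,\lambda_n$, and $|T|\le t$ on the spectrum. By equioscillation, $t/T(0)$ is the minimax bound for two conjugate gradient steps on this spectrum.

**Corollary 1.** *Let $f$, $x^*$, and $A$ be as in Theorem 2, and suppose that $A$ has at least three distinct eigenvalues. Then there are orbits satisfying the hypotheses of Theorem 2*(i) *with $q$ arbitrarily close to $(t/T(0))^4$. In particular, CBB2 converges linearly, and not superlinearly, for a nonempty open set of pairs $(x_0,\theta_0)$.*

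**Proof.** Let $\mu'=2c-\mu$, so that

$$T(\lambda)^2-t^2=(\lambda-\lambda_1)(\lambda-\mu)(\lambda-\mu')(\lambda-\lambda_n).$$

If $\mu=c$, set $\mu''=c$. Otherwise choose $\mu''$ strictly between $\mu$ and $\mu'$ and close to $\mu'$. Let $W$ be the product above with $\mu''$ in place of $\mu'$. Let $\xi_-<\xi_+$ be the zeros of $T$, and set

$$\tau=\min\{-W(\xi_-),-W(\xi_+)\},\qquad P=\tau+W.$$

As $\mu''\to\mu'$, we have $\tau\to t^2>0$ and $P\to T^2$.

The polynomial $P$ equals $\tau$ at $\lambda_1,\mu,\lambda_n$ and is nonpositive at $\xi_\pm$. Counting multiplicity, it has two zeros $\bar\theta_0,\bar\theta_1$ in $(\lambda_1,\mu)$ and two zeros $\bar\theta_2,\bar\theta_3$ in $(\mu,\lambda_n)$. They tend to $\xi_-$ and $\xi_+$, respectively, so $\chi\to0$ and $\Gamma\to0$. Every other eigenvalue $\lambda$ lies outside the closed interval with endpoints $\mu$ and $\mu''$. Hence $W(\lambda)<0$ and $P(\lambda)<\tau$. Also $P(\lambda)>-\tau$ once $P$ is close to $T^2$.

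To construct the orbit, let $\omega_1,\omega_2,\omega_3$ be the weights of the second divided difference at $\lambda_1,\mu,\lambda_n$. They annihilate affine functions and have signs $+,-,+$, as do the values of $Q_0=(\lambda-\bar\theta_0)(\lambda-\bar\theta_2)$ at these points. Choose a unit vector $v$ whose squared eigencomponents at the three points are proportional to $\omega_i/Q_0$. Then $\pi_v=Q_0$. The squared components of $\Psi(v)$ are proportional to $\omega_iQ_0=\tau\omega_i/Q_1$, where $Q_1=P/Q_0$. So $\pi_{\Psi(v)}=Q_1$. Lemma 2 and Theorem 1 give the orbit, and (2.12) gives its factor. □

For $A=\operatorname{diag}(1,5,8)$, the orbit with $P=T^2$ has reciprocal stepsizes $2,2,7,7$. This is the slowest orbit in the family of [6], and its multiplier is $\Gamma=0$. Unstable orbits also occur. For $A=\operatorname{diag}(1,2,3)$, take the four numbers $2\pm\cos(\pi/8)$, $2\pm\cos(3\pi/8)$ in increasing order. The construction in the last paragraph of the proof gives an orbit with $\chi=3-2\sqrt2$ and $\Gamma\approx-2.27$.

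## 4 A trapping region independent of the dimension

The neighborhoods in Theorem 2 may shrink as the spectrum fills an interval, since the multipliers $P(\lambda)^2/\tau^2$ then approach one. In this section we give a different argument for quadratics, which needs no gaps in the spectrum.

### 4.1. The basic estimate

Put $\omega=1/\sqrt2$ and, from now on, $T(\lambda)=\lambda^2-\frac12$. A *pattern* is a sequence $\theta_k^*\in\{\omega,-\omega\}$ with $\theta^*_{k+2}=-\theta^*_k$. Given a pattern and a solution of (2.6) that is defined through $v_2$, set

$$\Delta=\max_{0\le i\le3}|\theta_i-\theta_i^*|+|e_0|+|e_1|+\left|r_0-\tfrac12\right|. \tag{4.18}$$

**Lemma 4.** *There are absolute constants $\delta_0,C_0>0$ with the following property. If $A$ is self-adjoint, $\|A\|\le1$, and $\Delta\le\delta_0$, then* (2.6) *is defined for all $k$, and*

$$\sup_k|\theta_k-\theta_k^*|+\sum_{k\ge0}\left(|\theta_{k+4}-\theta_k|+|e_k|+\|d_k\|^2\right)\le C_0\Delta. \tag{4.19}$$

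**Proof.** For small $\delta_0$, every $\theta_k$ lies in $[-1,1]$. Thus $\|B_k\|\le2$, and $|Q_k|\le4$ on $[-1,1]$. Using (2.8) with the polynomials $T$ and $Q_{k+1}$, and noting that $\|T(A)\|\le\frac12$, we get

$$r_k\le\tfrac12+|e_k|\,|T(\theta_k)|,\qquad r_{k+1}\ge r_k-4|e_k|. \tag{4.20}$$

The recurrence can be continued as long as $r_k>4|e_k|$. Indeed, (2.8) with the polynomial $(\lambda-\theta_{k+1})^2$ then shows that $B_{k+1}v_{k+1}\ne0$, and (4.20) shows that $r_{k+1}>0$.

Let $\eta\le1/50$ be a positive number, to be fixed below. The letter $C$ denotes absolute constants that do not depend on $\eta$. We prove the following statement by induction on $K$.

$(S_K)$ The vectors $v_0,\dots,v_{K+2}$ are defined, $|\theta_k-\theta^*_k|\le\eta$ for $k\le K+3$, and $|e_k|\le\eta$ and $|r_k-\frac12|\le\eta$ for $k\le K+1$.

By (4.20), $(S_0)$ holds if $5\Delta\le\eta$. Assume $(S_K)$. Then $\theta_{K+4}$ and $v_{K+3}$ are defined, and $r_{K+2}\ge\frac12-5\eta$. In the next three estimates, $0\le k\le K$.

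First, $\|B_{k+2}v_{k+2}\|\ge r_{k+2}/2\ge1/5$. So (2.10) gives

$$|\theta_{k+4}-\theta_k|\le C\left(|e_k|+|e_{k+1}|+\|d_k\|^2\right). \tag{4.21}$$

Second, $\theta_k^*$ equals either $\theta^*_{k+1}$ or $\theta^*_{k+3}$. Hence $|Q_{k+1}(\theta_k)|\le4\eta$, and (2.9) gives

$$\tfrac15\|d_k\|^2\le r_{k+1}-r_k+4\eta|e_k|. \tag{4.22}$$

In particular $\|d_k\|^2\le C\eta$, and then $|\theta_{k+4}-\theta_k|\le C\eta$ by (4.21).

Third, insert this last bound into (2.11), together with $r_k/r_{k+2}\le1+C\eta$ and $|\theta_{k+2}-\theta_k|\ge2\omega-2\eta$. We obtain

$$|e_{k+2}|\le\gamma_k^*|e_{k+1}|+\zeta_k,\qquad\zeta_k=C\eta\left(|e_k|+|e_{k+1}|\right)+C\|d_k\|^2, \tag{4.23}$$

where $\gamma_k^*=|\theta^*_{k+1}-\theta^*_k|/\omega$. The numbers $\gamma_k^*$ are alternately $0$ and $2$. It follows that $|e_2|\le2|e_1|+\zeta_0$, and that $|e_{k+2}|\le\zeta_k+2\zeta_{k-1}$ for $1\le k\le K$.

Now let

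$$E=\sum_{k=0}^{K+2}|e_k|,\qquad D=\sum_{k=0}^K\|d_k\|^2.$$

Summing the bounds on $|e_{k+2}|$ gives

$$E\le3\Delta+C\eta E+CD. \tag{4.24}$$

The sum of the inequalities (4.22) telescopes. Since $|T(\theta_{K+1})|\le2\eta$, the first bound in (4.20) gives

$$\tfrac15D\le r_{K+1}-r_0+4\eta E\le\Delta+6\eta E. \tag{4.25}$$

Fix $\eta$ so small that (4.24) and (4.25) imply $E+D\le C\Delta$. By (4.21),

$$\sum_{k=0}^K|\theta_{k+4}-\theta_k|\le C\Delta,$$

and hence $|\theta_k-\theta_k^*|\le C\Delta$ for $k\le K+4$. Also $|e_{K+2}|\le E$, and (4.20) gives $r_0-4E\le r_{K+2}\le\frac12+E$. Thus $(S_{K+1})$ holds if $\delta_0$ is small enough that $C\delta_0\le\eta$. None of the constants depends on $K$, so (4.19) follows. □

### 4.2. Initial gradients that are trapped

We return to a positive definite matrix $A$. Suppose that its spectrum lies in $[\lambda_-,\lambda_+]$, where $0\le\lambda_-<\lambda_+$, and let

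$$\ell(\lambda)=\frac{2\lambda-\lambda_--\lambda_+}{\lambda_+-\lambda_-}.$$

Replacing $A$ by $\ell(A)$ and $\theta_k$ by $\ell(\theta_k)$ preserves (2.6), apart from rescaling $r_k$. The next theorem shows that finitely many moments of the initial gradient can fix the entire sequence of stepsizes to any prescribed accuracy.

**Theorem 3.** *For each $\varepsilon>0$ there are a $\delta>0$ and an integer $J$, depending only on $\varepsilon$, with the following property. Apply CBB2 to a strictly convex quadratic whose Hessian $A$ has its spectrum in $[\lambda_-,\lambda_+]$. Suppose that $\ell(\theta_0)$ is within $\delta$ of $\omega$ or $-\omega$, and that*

$$\left|\frac{\langle g_0,\ell(A)^ig_0\rangle}{\|g_0\|^2}-\frac1\pi\int_0^\pi\cos^i\phi\,d\phi\right|\le\delta,\qquad1\le i\le J. \tag{4.26}$$

*Then the method does not terminate, and for some pattern $\theta_k^*$,*

$$|\ell(\theta_k)-\theta_k^*|<\varepsilon\quad\text{for all }k\ge0,\qquad\sum_{k\ge0}|\theta_{k+4}-\theta_k|<\infty.$$

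*In particular, the stepsizes approach a sequence of period eight.*

**Proof.** Use the normalized variables. We first solve a model problem exactly. Let $A$ be multiplication by $\lambda=\cos\phi$ on $L^2([0,\pi],d\phi/\pi)$, let $g_0=1$, and let $\theta_0=\pm\omega$. Here $T=\frac12\cos2\phi$, and so

$$\int_0^\pi T^{2i+1}\,d\phi=\int_0^\pi\lambda\,T^{2i+1}\,d\phi=0,\qquad i\ge0. \tag{4.27}$$

The second integral vanishes under the substitution $\phi\mapsto\pi-\phi$.

For $\theta=\pm\omega$ we have $(\lambda+\theta)(\lambda-\theta)^2=(\lambda-\theta)T$. Hence (4.27) gives

$$R\left((\lambda-\theta)T^i\right)=-\theta,\qquad i\ge0.$$

Since $z_0$ is a multiple of $\lambda-\theta_0$, we find that $\theta_1=-\theta_0$ and that $v_0$ is a multiple of $T$. By induction, $v_k$ is a multiple of $T^{k+1}$, $\theta_{k+2}=-\theta_k$, and $Q_k=T$. Thus $\theta_k$ is a pattern. Moreover, $e_k=0$ by (4.27), and

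$$r_k^2=\frac{\int T^{2k+4}\,d\phi}{\int T^{2k+2}\,d\phi}=\frac14\cdot\frac{2k+3}{2k+4}\longrightarrow\frac14.$$

Let $\Delta_K$ be the quantity (4.18) with all indices increased by $K$. In the model problem $\Delta_K\to0$, so we may fix $K$ with

$$\Delta_K<\min\{\delta_0,\varepsilon/C_0\}. \tag{4.28}$$

For a general problem, the numbers $\theta_1,\dots,\theta_{K+3}$, $e_K$, $e_{K+1}$, and $r_K$ are given by fixed formulas in $\theta_0$ and finitely many of the moments in (4.26). These formulas are continuous at the model values, where none of their denominators vanishes. So there are $J$ and $\delta$ such that the hypotheses imply (4.28), and also $|\theta_k-\theta^*_k|<\varepsilon$ for $k\le K+3$. Apply Lemma 4 from index $K$. □

The trapped iteration is slow. Take $\lambda_-=\lambda_1$ and $\lambda_+=\lambda_n$, let $\kappa=\lambda_n/\lambda_1$, and let $\varepsilon$ be small. Then $0<\alpha_j\lambda_1<1$, and any eight consecutive stepsizes have sum at most

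$$\frac{8}{\lambda_n-\lambda_1}\left(\frac1{1+\omega}+\frac1{1-\omega}+O(\varepsilon)\right)=\frac{32+O(\varepsilon)}{\lambda_n-\lambda_1}.$$

Eight iterations therefore multiply the error component belonging to $\lambda_1$ by at least

$$1-\frac{32+O(\varepsilon)}{\kappa-1}.$$

For comparison, the worst-case factor for eight steepest descent steps is $1-16/\kappa+O(\kappa^{-2})$.

The trap can also be reached with an exact first step. Suppose that $g_0$ satisfies (4.26), and that $A$ has an eigenvector $u$ whose eigenvalue $\lambda$ is an admissible value of $\theta_0$ in Theorem 3. Start from the gradient $g_0+tu$ with the exact stepsize. As $t\to\infty$, we have $\theta_0=\lambda+O(t^{-2})$ and $g_1\to(I-A/\lambda)g_0$. The strict inequalities used in the proof are open conditions on $(g_1,\theta_0)$. They therefore hold for large $t$, and for all starting points in a neighborhood.

### 4.3. The Poisson matrix

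Condition (4.26) is typical for a standard model problem.

**Corollary 2.** *Let $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$, let $b$ be a standard Gaussian vector, and let $x_0=0$. There is a $\delta>0$, independent of $n$, such that the following statements hold simultaneously for all $\theta_0$ within $\delta$ of $2+\sqrt2$ or $2-\sqrt2$.*

(i) *With probability tending to one as $n\to\infty$, all stepsizes of CBB2 are less than $2$, and they approach a sequence of period eight.*

(ii) *For each $\nu>0$ there is a $c>0$ such that, for all large $n$, with probability at least $1-\nu$,*

$$\|x_j-x^*\|\ge c\left(1-\frac{2\pi^2}{(n+1)^2}\right)^j\|x^*\|\qquad\text{for all }j\ge0.$$

**Proof.** Take $[\lambda_-,\lambda_+]=[0,4]$. The eigenvalues of $A$ are $\lambda_i=4\sin^2\frac{i\pi}{2(n+1)}$, and $\ell(\lambda_i)=-\cos\frac{i\pi}{n+1}$. For each fixed $k\ge0$, the random variable $\langle b,\ell(A)^kb\rangle/n$ has variance at most $2/n$. Its mean is a Riemann sum that tends to $\pi^{-1}\int_0^\pi\cos^k\phi\,d\phi$. Since $g_0=-b$, condition (4.26) holds with probability tending to one. Theorem 3 with $\varepsilon=1/25$ gives $\theta_k>2-\sqrt2-2\varepsilon>\frac12$, which proves (i).

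Let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis. On the event in (i), for $n\ge4$,

$$\|x_j-x^*\|\ge(1-2\lambda_1)^j\,|b_1|/\lambda_1.$$

We have $\lambda_1\le\pi^2/(n+1)^2$ and $\lambda_i\ge4i^2/(n+1)^2$. Hence

$$\mathbb E\left[\lambda_1^2\|x^*\|^2\right]=\sum_{i=1}^n\frac{\lambda_1^2}{\lambda_i^2}\le\frac{\pi^4}{16}\sum_{i\ge1}i^{-4}<7.$$

By Markov's inequality and the bound $\Pr(|b_1|\le s)\le s$, there is a $c>0$, depending only on $\nu$, such that $|b_1|/\lambda_1\ge c\|x^*\|$ with probability at least $1-\nu/2$. Together with (i), this proves (ii). □

On the event in (ii), reducing the relative error to $c/2$ takes at least a constant times $n^2$ iterations. The unrestarted conjugate gradient method terminates in at most $n$.

## 5 Conclusion and discussion

The secant residuals of CBB2 follow a lagged form of CG(2), and its nondegenerate periodic orbits are the zigzags of that method. For three active eigenvalues, the effect of the lag on stability is measured by the single multiplier $16\chi(\chi-1)$. This multiplier vanishes on the orbit built from the minimax quadratic. As a result, attracting orbits exist for every positive definite Hessian with at least three distinct eigenvalues. For quadratics, a trap persists uniformly in the dimension and holds CBB2 to a rate of the same order as that of steepest descent.

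These results give a mechanism for the poor performance of $m=2$ reported in [6]. They do not show that the particular random starting points used there enter the trap. They also leave open the borderline case $|\Gamma|=1$ and the stability of individual orbits with four active eigenvalues. The main remaining question is global: for which matrices do the stepsizes of CBB2 approach a sequence of period eight from almost every starting point?
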